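\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ECNTL}{\textsf{EC\_NTL}}
\newcommand{\VPTA}{\textsf{VPTA}}
\newcommand{\ECNA}{\textsf{ECNA}}
\newcommand{\CARET}{\textsf{CaRet}}
\newcommand{\EXPTIME}{\textsc{Exptime}}
\newcommand{\RealP}{\mathbb{R}_+}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\intA}{\mathit{int}}
\newcommand{\sg}{\mathsf{succ_g}}
\newcommand{\sa}{\mathsf{succ_a}}
\newcommand{\pg}{\mathsf{pred_g}}
\newcommand{\pa}{\mathsf{pred_a}}
\newcommand{\caller}{\mathsf{caller}}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\Until}{\mathsf{U}}
\newcommand{\Timed}{\mathord{\rhd}}
\newcommand{\Dom}{\mathrm{Def}}
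\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Clock}{\mathrm{Clock}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Const}{\mathit{Const}}
\newcommand{\co}[1]{\overline{#1}}

\title{A short proof of \EXPTIME-completeness for\\ Event-Clock Nested Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event-Clock Nested Temporal Logic (\ECNTL) expresses real-time requirements on recursive programs, in the pointwise semantics. Bozzelli, Murano, and Peron proved that its satisfiability problem, and the model checking of Visibly Pushdown Timed Automata (\VPTA) against it, are \EXPTIME-complete over finite and over time-divergent infinite words. Their proof passes through Hintikka sequences and event-clock nested automata, and then removes each kind of event clock by a separate construction. We give a short direct proof. The pairs of positions compared by a real-time modality never cross, and two clocks check that all pairs in a non-crossing family have their duration in a given interval. One construction therefore handles all five real-time modalities, and also the eventualities of the until modalities. It turns a formula $\varphi$ into an equivalent \VPTA\ with $2^{O(|\varphi|)}$ states, where the original bound was $2^{O(|\varphi|^3)}$, and with at most four clocks per real-time subformula. The only result cited for the upper bounds is the classical emptiness test for \VPTA.
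\end{abstract}

\section{Introduction}

Model checking a recursive program calls for specifications that can refer to its calls and returns. The logic \CARET~\cite{AEM04} provides them. Its modalities follow either the whole execution, or the \emph{abstract path}, which skips nested invocations, or the \emph{caller path}, which lists the call stack. Its formulas can be compiled into visibly pushdown automata~\cite{AM04}, whose stack operations are dictated by the input.

\medskip\noindent\textbf{Real-time pushdown model checking.}
Adding the clocks of timed automata~\cite{AD94} to this model gives \emph{Visibly Pushdown Timed Automata} (\VPTA). To specify their behaviour, Bozzelli, Murano, and Peron~\cite{BMP18b} introduced \emph{Event-Clock Nested Temporal Logic} (\ECNTL), which combines \CARET\ with the logic of event clocks~\cite{RS99}. Their main theorem \cite[Theorem~4]{BMP18b} translates formulas into \VPTA\ in exponential time, and shows that satisfiability and visibly model checking are \EXPTIME-complete.

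The proof has two stages. First, models are encoded as fair Hintikka sequences, and these are recognized by an \emph{Event-Clock Nested Automaton} (\ECNA). An auxiliary proposition $p_\infty$ is used to enforce eventualities on abstract paths. Second, a theorem from an earlier paper \cite[Theorem~3]{BMP18a} converts the \ECNA\ into a \VPTA. It removes global event clocks as in~\cite{AFH99}, and has three further constructions, for abstract predictor clocks, abstract recorder clocks, and caller clocks. We know of no proof by another route. (There is also a journal account~\cite{BMP22}; our comparisons refer to the arXiv versions of~\cite{BMP18a,BMP18b}.)

Several ideas used below come from earlier work. Among nested timing obligations, only the outermost upper bound and the innermost lower bound matter. This principle underlies the removal of event clocks in~\cite{AFH99,BMP18a} and the untiming of the stack by Clemente and Lasota~\cite{CL15}; these are the closest predecessors of our Lemma~\ref{lem:clock}. Assigning a fixed automaton to each connective is the method of temporal testers~\cite{KPR98,GK03}, applied to nested words in~\cite{BCGZ14} and to real time in~\cite{MNP06}. Timing constraints are viewed as edges between positions in~\cite{AGK18}, and our B\"uchi condition is akin to the breakpoints of~\cite{MH84}. For metric interval temporal logic without a stack, a recent simplification based on discarding redundant obligations is~\cite{BSV26}.

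\medskip\noindent\textbf{Our contribution.}
We reprove the whole of \cite[Theorem~4]{BMP18b}, for finite and for time-divergent infinite words, with a smaller automaton (Theorem~\ref{thm:main} and Table~\ref{tab:compare}). The simplification comes from separating the clocks from the stack.

Each real-time modality measures the duration of an \emph{arc} joining a position to its nearest witness. For all five modalities, these arcs do not cross (Lemma~\ref{lem:cross}). The durations of a non-crossing family are checked by a one-state automaton with two clocks, which only has to be told the left ends, the right ends, and the inner positions of the arcs (Lemma~\ref{lem:clock}). These three sets can be guessed, and the guess is verified without clocks. Eventualities come with the same construction: it suffices to ask that infinitely many positions be inner to no arc (Lemma~\ref{lem:reach}). Every modality is then described by a few instances of these tests. We need no Hintikka sequences, no event-clock automata, and no result of~\cite{BMP18a,BMP18b}.

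\begin{table}[ht]
\centering
\caption{The two translations from \ECNTL\ into \VPTA.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\hline
 & Proof in \cite{BMP18b,BMP18a} & This paper\\
\hline
Intermediate formalisms & Hintikka sequences, \ECNA & none\\
Timing constraints & one construction per kind of clock & one construction\\
States and stack symbols & $2^{O(|\varphi|^3)}$ & $2^{O(|\varphi|)}$\\
Clocks & $O(|\varphi|)$ & $\le 4$ per real-time subformula\\
\hline
\end{tabular}
\end{table}

The lower bounds are inherited from \CARET, as observed in~\cite{BMP18b}. For completeness, the Appendix gives a standard reduction that covers finite and infinite words together.

\section{Preliminaries}

Words are nonempty, finite or infinite, and their positions are numbered from $0$. We write $\co X$ for the complement of a set $X$ of positions. A \emph{timed word} $w=(\sigma,\tau)$ is a word $\sigma$ with timestamps $\tau_0\le\tau_1\le\cdots$ in the set $\RealP$ of non-negative reals. If $w$ is infinite, the timestamps must diverge. \emph{Intervals} are intervals of $\RealP$ with endpoints in $\mathbb N\cup\{\infty\}$, written in binary.

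\medskip\noindent\textbf{Calls, returns, and moves.}
As in~\cite{BMP18b}, we fix a finite set $\Prop$ of propositions containing $\call$, $\ret$, and $\intA$. The alphabet $\Sigma_\Prop$ consists of the subsets of $\Prop$ that contain exactly one of these three. This determines the \emph{type} of a letter: call, return, or internal. Calls are matched with returns like opening and closing brackets, and some of either may stay unmatched. A finite word is \emph{well-matched} if none does.

A \emph{move} is one of the following five partial maps on the positions of a word.
\begin{itemize}
\item The global successor $\sg(i)=i+1$.
\item The abstract successor $\sa$. It maps a matched call to its return. It maps a non-call $i$ to $i+1$, provided that $i+1$ is a position and is not a return. It is undefined elsewhere.
\item The inverses $\pg$ and $\pa$ of these two injective maps.
\item The map $\caller$, which sends $i$ to the greatest call $k<i$ that is unmatched or is matched after $i$.
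\end{itemize}
The first two moves are \emph{forward}, and the other three are \emph{backward}. The \emph{walk} of a move $f$ from $i$ is the sequence $f(i),f^2(i),\dots$, continued as long as it is defined. For a set $S$ of positions, $f_S(i)$ is the first element of $S$ on this walk, if there is one.

\medskip\noindent\textbf{Arcs.}
An \emph{arc} is a pair $(l,r)$ of positions with $l<r$. Its \emph{inner positions} are the $k$ with $l<k<r$, and its \emph{duration} is $\tau_r-\tau_l$. A set of arcs is \emph{non-crossing} if it contains no arcs $(l,r)$ and $(l',r')$ with $l<l'<r<r'$. When $f_S(i)$ is defined, the \emph{$f_S$-arc of $i$} is the arc whose two ends are $i$ and $f_S(i)$.

\begin{lemma}\label{lem:cross}
For every move $f$ and every set $S$ of positions, the set of $f_S$-arcs is non-crossing.
\end{lemma}
\begin{proof}
We first note a fact about single steps:
\begin{itemize}
\item[$(*)$] if $k$ is strictly between $i$ and $f(i)$, then $f(k)$, if defined, is between $i$ and $f(i)$, ends included.
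\end{itemize}
For the global moves there is no such $k$. For the abstract moves, $k$ lies in the well-matched factor enclosed by a call and its return, and an abstract move does not leave this factor. For $f=\caller$, the call $f(i)$ is unmatched or is matched after $i>k$, so $f(i)\le f(k)<k$.

Now let $j=f_S(i)$, and let $k$ be strictly between $i$ and $j$. Either $k$ is a term of the sequence $i,f(i),\dots,j$, or it is strictly between two consecutive terms and $(*)$ applies. In both cases $f(k)$, if defined, equals $j$ or is again strictly between $i$ and $j$. So the walk from $k$ cannot jump over $j$. As $j\in S$, the position $f_S(k)$ is not beyond $j$. Two $f_S$-arcs with $l<l'<r<r'$ would contradict this: take $(i,k)=(l,l')$ if $f$ is forward, and $(i,k)=(r',r)$ if $f$ is backward.
\end{proof}

\section{Visibly pushdown timed automata and testers}

A \VPTA\ is a nondeterministic automaton with finitely many states, finitely many clocks, and a stack over a finite alphabet. It takes one transition per input position. It pushes one symbol at a call, pops and reads one symbol at a return, and does not use the stack at an internal letter. At a return with empty stack it reads a bottom symbol instead. Clocks are $0$ at time $0$ and advance with time. A transition tests a conjunction of constraints $x\in I$ on the clocks, and then resets some of them. Finite words are accepted by final state. Infinite words are accepted by a generalized B\"uchi condition: each of several sets of states must be visited infinitely often. A counter reduces $k$ such sets to one, multiplying the number of states by $k$.

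The following result is classical~\cite{BER95}. It is obtained by applying the region construction~\cite{AD94} to the control, and then testing a B\"uchi pushdown system for emptiness in polynomial time~\cite{BEM97}.

\begin{proposition}\label{prop:empty}
Emptiness of a \VPTA\ $\Au$ with $m$ clocks and largest constant $K$, over finite or over infinite timed words, is decidable in time $|\Au|^{O(1)}\cdot(m+K+2)^{O(m)}$.
\end{proposition}

We consider properties of a timed word together with some sets of its positions. A \emph{tester} for such a property is a \VPTA\ that reads the word, with one membership bit per set attached to each letter, and accepts exactly when the property holds. The property is \emph{testable} if it has a tester of constant size. This means that the numbers of states, stack symbols, clocks, B\"uchi sets, and transitions per letter are bounded independently of $\Prop$ and of the intervals in the property.

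Testers for several properties give a tester for their conjunction. They all push and pop at the same positions, so they can run in parallel, with tuples as states and as stack symbols and with disjoint clocks. A set is quantified existentially by guessing its bit at each position. A Boolean combination of sets may be used in place of a set, and an inclusion between such combinations is checked letter by letter. Finally, one B\"uchi set checks that a set is infinite. We use these facts without further mention.

\medskip\noindent\textbf{Testing one step.}
For a move $f$, consider the following untimed properties.
\begin{itemize}
\item $\Dom^f(W)$: the move $f$ is defined at every position of $W$.
\item $\Step^f(W,Z,U)$: whenever $i\in W$ and $f(i)$ is defined, $f(i)$ is in $Z$ and all positions strictly between $i$ and $f(i)$ are in $U$.
\end{itemize}
When $U$ is the set of all positions, the second property is just $f(W)\subseteq Z$.

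\begin{lemma}\label{lem:step}
For every move $f$, the properties $\Dom^f$ and $\Step^f$ are testable without clocks.
\end{lemma}
\begin{proof}
Let $a_j$ consist of the type of position $j$ and its membership bits, and let $a_{-1}=\#$ be a fresh letter. The \emph{summary} of a word over these letters is its first letter together with the set of letters in the rest of it. There is a constant number of summaries, and those of $u$ and $v$ determine that of $uv$.

Just before position $j$ is read, cut $a_{-1}a_0\cdots a_{j-1}$ in front of each \emph{pending} call, that is, each call not matched so far. This gives factors $u_0u_1\cdots u_d$. The tester keeps $a_{j-1}$ and the summary of $u_d$ in its state, and the summaries of $u_0,\dots,u_{d-1}$ on its stack. At a call it pushes the summary of $u_d$ and starts the new factor $a_j$. At a return with $d\ge1$ it pops, and the last factor becomes $u_{d-1}u_da_j$. Otherwise it appends $a_j$ to $u_d$.

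For a backward move $g$, the factor $a_{g(j)}\cdots a_{j-1}$ is as follows.
\[
\begin{array}{l|ccc}
 & g=\pg & g=\pa & g=\caller\\ \hline
j\text{ is not a return} & a_{j-1} & a_{j-1},\text{ unless it is a call} & u_d\\
j\text{ is a return} & a_{j-1} & u_d & u_{d-1}u_d
\end{array}
\]
Moreover, $g(j)$ is undefined exactly when the entry does not exist or begins with $\#$. So on reading $j$, the tester knows whether $g(j)$ is defined, the letter at $g(j)$, and the set of letters strictly between $g(j)$ and $j$. This suffices for $\Dom^g$ and $\Step^g$. It also suffices for $\Step^f$ when $f$ is forward, since $f$ is the inverse of a backward move.

It remains to test $\Dom^f(W)$ for forward $f$. In a finite word, the last position must be outside $W$. For $\sa$ we must also check that no non-call in $W$ is followed by a return, which is a local test, and that all calls in $W$ are matched. For the latter, keep a bit saying whether some pending call is in $W$; it is saved at each push and restored at the matching pop. An unmatched call in $W$ leaves the bit on forever. If there is no such call, then whenever the bit is on, it is switched off by the return of the oldest pending call in $W$. So we require the bit to be off at the end of a finite word, or infinitely often in an infinite word.
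\end{proof}

\noindent\textbf{Testing durations.}
For a set $X$ of positions, let $x_X(r)$ be the value read at position $r$ on a clock that is reset at the positions of $X$. Thus $x_X(r)=\tau_r-\tau_k$, where $k$ is the last position of $X$ before $r$, and $x_X(r)=\tau_r$ if there is no such position. Let $I^{\uparrow}$ and $I^{\downarrow}$ be the upward and downward closures of an interval $I$ in $\RealP$, so that $I=I^{\uparrow}\cap I^{\downarrow}$. Define
\[
\Clock_I(L,R,U):\qquad x_L(r)\in I^{\uparrow}\ \text{ and }\ x_{\co U}(r)\in I^{\downarrow}\quad\text{for all } r\in R .
\]
This has a tester with one state and two clocks, whose constants are endpoints of $I$. A clock can be omitted when the corresponding closure is $\RealP$ or is empty.

\begin{lemma}\label{lem:clock}
\leavevmode
\begin{enumerate}
\item Suppose that $\Clock_I(L,R,U)$ holds. If an arc has its left end in $L$, its right end in $R$, and all its inner positions in $U$, then its duration is in $I$.
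\item Let $\Fam$ be a non-crossing set of arcs with durations in $I$. If $L$, $R$, and $U$ are the sets of left ends, right ends, and inner positions of the arcs in $\Fam$, then $\Clock_I(L,R,U)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Such an arc $(l,r)$ satisfies $x_L(r)\le\tau_r-\tau_l\le x_{\co U}(r)$.

(2) Let $(l,r)\in\Fam$, and let $l'\ge l$ be the last position of $L$ before $r$. Some arc $(l',r')\in\Fam$ has $r'\le r$. Indeed, if $l'=l$ we take $(l,r)$ itself, and if $l'>l$ then any arc with left end $l'$ will do, as it does not cross $(l,r)$. Hence
\[
x_L(r)=\tau_r-\tau_{l'}\ \ge\ \tau_{r'}-\tau_{l'}\in I .
\]
Next, among the arcs $(l'',r'')\in\Fam$ with $l''<r\le r''$, which include $(l,r)$, choose one with $l''$ least. An arc of $\Fam$ having $l''$ as an inner position would start before $l''$ and, by non-crossing, end at or after $r''$. This contradicts the choice of $l''$. So $l''\notin U$, and
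\[
x_{\co U}(r)\le\tau_r-\tau_{l''}\ \le\ \tau_{r''}-\tau_{l''}\in I .\qedhere
\]
\end{proof}

\noindent\textbf{Testing walks.}
We now put the two tests together. Define
\[
\Reach^f_I(P,S):\qquad f_S(i)\text{ is defined and }|\tau_{f_S(i)}-\tau_i|\in I,\quad\text{for all } i\in P .
\]

\begin{lemma}\label{lem:reach}
For every move $f$ and interval $I$, the property $\Reach^f_I$ is testable, using only the clocks and constants of $\Clock_I$.
\end{lemma}
\begin{proof}
We guess a set $Z$ for the positions visited by the walks, and a set $U$ for the inner positions of the arcs. Put $W=P\cup(Z\setminus S)$. Put $(L,R)=(P,\,Z\cap S)$ if $f$ is forward, and $(L,R)=(Z\cap S,\,P)$ if $f$ is backward. We claim that $\Reach^f_I(P,S)$ holds iff some $Z$ and $U$ satisfy these testable conditions:
\begin{enumerate}
\item[(a)] $\Dom^f(W)$, $\ \Step^f(W,Z,U)$, and $Z\setminus S\subseteq U$;
\item[(b)] if $f$ is forward and the word is infinite, then $\co U$ is infinite;
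\item[(c)] $\Clock_I(L,R,U)$.
\end{enumerate}

Assume (a)--(c), and let $i\in P$. By (a), until the walk from $i$ meets $S$, it can always be continued and it stays in $Z$. Every position that it visits or jumps over before meeting $S$ is in $U$. If it never met $S$, it would be infinite, hence forward, and $U$ would contain all positions after $i$. This is excluded by (b). So $f_S(i)$ is defined and lies in $Z\cap S$, and the inner positions of the $f_S$-arc of $i$ are in $U$. By (c) and Lemma~\ref{lem:clock}(1), the duration of this arc is in $I$.

Conversely, assume $\Reach^f_I(P,S)$. Let $\Fam$ be the set of $f_S$-arcs of the positions in $P$. It is non-crossing by Lemma~\ref{lem:cross}. Let $U$ be the set of inner positions of these arcs. Let $Z$ be the set of positions on the walks from the $i\in P$, each walk being taken up to and including $f_S(i)$. Then $W$ consists of the positions from which these walks take a step, so (a) holds. Since $Z\cap S=f_S(P)$, the sets $L$ and $R$ are exactly the left and right ends of the arcs in $\Fam$. So Lemma~\ref{lem:clock}(2) gives (c).

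For (b), let $f$ be forward and let $k\in U$. Distinct arcs of $\Fam$ have distinct left ends, so $k$ is inner to only finitely many of them. Among these choose $(l,r)$ with $r$ greatest. An arc of $\Fam$ having $r$ as an inner position would end after $r$ and, by non-crossing, start at or before $l$. This contradicts the choice of $r$. So $r\notin U$. Thus every position in $U$ is followed by one outside $U$, which gives (b).
\end{proof}

\section{The Event-Clock Nested Temporal Logic}

The formulas of \ECNTL\ are given by the grammar
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Next^f\varphi\mid\varphi\,\Until^f\varphi\mid\Timed^f_I\varphi ,
\]
where $p\in\Prop$, $f$ is a move, and $I$ is an interval. This is the logic of~\cite{BMP18b} in a uniform notation. The forward moves give its global and abstract future modalities. The backward moves give its global, abstract, and caller past modalities, written there as $\ominus$, $\mathsf S$, and $\lhd_I$.

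Fix a timed word, and let $A$ and $B$ be the sets of positions at which $\alpha$ and $\beta$ hold. Propositions and Boolean connectives have their usual meaning. At a position $i$,
\begin{itemize}
\item $\Next^f\alpha$ holds if $f(i)$ is defined and is in $A$;
\item $\alpha\,\Until^f\beta$ holds if there is $n\ge0$ such that $f^n(i)\in B$ and $f^k(i)\in A$ for all $0\le k<n$;
\item $\Timed^f_I\alpha$ (a \emph{real-time} formula) holds if $f_A(i)$ is defined and $|\tau_{f_A(i)}-\tau_i|\in I$.
\end{itemize}
A \emph{model} of $\varphi$ is a timed word over $\Sigma_\Prop$ in which $\varphi$ holds at position $0$. We write $|\varphi|$ for the number of distinct subformulas of $\varphi$, and $\Const_\varphi$ for the set of finite endpoints of its intervals. \emph{Satisfiability} asks whether a given formula has a model. \emph{Visibly model checking} asks whether every word accepted by a given \VPTA\ over $\Sigma_\Prop$ is a model of a given formula. Each problem has a version for finite words and a version for infinite words.

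\subsection{Decision procedures for the logic \ECNTL}

\begin{proposition}\label{prop:modal}
Let $\psi$ be $\Next^f\alpha$, $\alpha\,\Until^f\beta$, or $\Timed^f_I\alpha$. The following property of $(X,A,B)$ is testable: $X$ is the set of positions at which $\psi$ holds, when $\alpha$ is interpreted by $A$ and $\beta$ by $B$. The first two cases need no clocks. The third needs at most four, and its constants are endpoints of $I$.
\end{proposition}
\begin{proof}
In each case we express the property by tests from Lemmas~\ref{lem:step} and~\ref{lem:reach}.

\smallskip\noindent\emph{Case $\psi=\Next^f\alpha$.} The property says that $\Dom^f(X)$, $f(X)\subseteq A$, and $f(\co X)\subseteq\co A$.

\smallskip\noindent\emph{Case $\psi=\alpha\,\Until^f\beta$.} We test
\[
B\subseteq X\subseteq A\cup B,\qquad f(X\setminus B)\subseteq X,\qquad f(A\setminus X)\subseteq\co X,\qquad \Reach^f_{\RealP}(X\setminus B,\,B).
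\]
The set of positions at which $\psi$ holds passes these tests. Conversely, suppose that $X$ passes them. If $i\in X$, the sequence $i,f(i),\dots$ meets $B$, and until then it stays in $X\setminus B\subseteq A$. So $\psi$ holds at $i$. If $i\notin X$, each term of this sequence whose predecessors are all in $A$ is outside $X$, hence outside $B$. So $\psi$ fails at $i$.

\smallskip\noindent\emph{Case $\psi=\Timed^f_I\alpha$.} The complement of $I$ is the union of the intervals $I_1=\RealP\setminus I^{\uparrow}$ and $I_2=\RealP\setminus I^{\downarrow}$, which may be empty. We guess sets $Y_1$, $Y_2$, and $N$ with union $\co X$, and test
\[
\Reach^f_I(X,A),\qquad \Reach^f_{I_1}(Y_1,A),\qquad \Reach^f_{I_2}(Y_2,A),\qquad f(N)\subseteq N\setminus A .
\]
The last test makes $f_A$ undefined on $N$. So the tests imply that $\psi$ holds on $X$ and fails on $\co X$. Conversely, if $X$ is the correct set, the tests succeed when $N$ is the set of positions at which $f_A$ is undefined, and $Y_h$ is the set of positions whose $f_A$-arc has duration in $I_h$. Each of $I_1^{\uparrow}$ and $I_2^{\downarrow}$ is $\RealP$ or is empty, so $2+1+1$ clocks suffice.
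\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
From an \ECNTL\ formula $\varphi$ one can construct, in singly exponential time, a \VPTA\ $\Au_\varphi$ that accepts exactly the finite (resp., infinite) models of $\varphi$. It has $2^{O(|\varphi|)}$ states and stack symbols, at most four clocks per real-time subformula, and constants in $\Const_\varphi$. Satisfiability and visibly model checking for \ECNTL\ are \EXPTIME-complete, both over finite and over infinite timed words.
\end{theorem}
\begin{proof}
The automaton $\Au_\varphi$ guesses a set $X_\psi$ for each subformula $\psi$ of $\varphi$, and checks that $0\in X_\varphi$. For each $\psi$ it runs a tester checking that $X_\psi$ is correct with respect to the sets guessed for the immediate subformulas of $\psi$. For $\top$, propositions, and Boolean connectives, this is done letter by letter. For the modalities we use Proposition~\ref{prop:modal}. By induction on $\psi$, all testers accept iff each $X_\psi$ is the set of positions at which $\psi$ holds. So $\Au_\varphi$ accepts exactly the models of $\varphi$. It is a product of $O(|\varphi|)$ explicit testers of constant size, which gives the bounds on its size and on the construction time.

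The formula $\varphi$ is satisfiable iff $\Au_\varphi$ accepts some word. All words accepted by a \VPTA\ $\Au$ are models of $\varphi$ iff the product of $\Au$ and $\Au_{\neg\varphi}$ accepts no word. In both cases the automaton to be tested has exponential size, linearly many clocks, and only constants that occur in the input. Proposition~\ref{prop:empty} therefore gives membership in \EXPTIME. Hardness holds already without real-time modalities; see Appendix~\ref{app:hard}.
\end{proof}

Fixing $\Prop$ is only a convenience. If $\Prop$ is part of the input, the number of transitions and the construction time acquire a factor of at most $2^{|\Prop|}$, and the theorem still holds.

\section{Conclusions}

We have translated \ECNTL\ directly into \VPTA, with one tester of constant size per subformula. This reproves the \EXPTIME-completeness theorem of~\cite{BMP18b} and lowers the exponent in the number of states from cubic to linear. The proof uses only two facts about a move: its steps do not cross, in the sense of $(*)$, and they can be tested, in the sense of Lemma~\ref{lem:step}. We have not revisited the other results of~\cite{BMP18b}, which concern expressiveness and the nested extension of metric temporal logic. The question raised there for the metric logic with arbitrary non-singular intervals is not answered by our argument. In that logic a witness need not be the nearest one, so arcs may cross.

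\appendix

\section{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:hard}

We use the usual encoding of a computation tree by calls and returns, as for \CARET~\cite{AEM04}. Alternating polynomial space equals \EXPTIME~\cite{CKS81}. So fix an alternating polynomial-space machine with an \EXPTIME-complete language, in which every non-halting configuration has two successors. Given an input, write configurations as strings of $m\ge1$ bits, with $m$ polynomial. In polynomial time we can build Boolean formulas $\mathit{Init}(u)$ and $\mathit{Acc}(u)$ for the initial and the accepting configurations, and a formula $\mathit{Trans}(u,v,v')$. The last one says that either $u$ is universal with successors $v$ and $v'$, or $u$ is existential and $v=v'$ is one of its successors. The input is accepted iff there is a finite binary tree, labelled by $m$-bit strings, with $\mathit{Init}$ at the root, $\mathit{Acc}$ at the leaves, and $\mathit{Trans}$ at each inner node and its two children.

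Encode a node by a call, then its $m$ bits, then the encodings of its children, then a return. The bit $1$ is written as a call followed by a return, and the bit $0$ as two internal letters. Let $\Next$ and $\Box$ be the global next and always modalities, and let $\Next^{n}$ be the $n$-fold iterate of $\Next$. Put
\begin{gather*}
\mathit{node}=\call\wedge\neg\Next\ret,\qquad
\mathit{bit}=(\call\wedge\Next\ret)\vee(\intA\wedge\Next\intA),\\
\vec b=(\Next^{2k-1}\call)_{1\le k\le m},\qquad
\mathsf N_1=\Next^{2m+1},\qquad
\mathsf N_2=\mathsf N_1\Next^{\sa}\Next .
\end{gather*}
Thus $\vec b$ reads the label of a node, and the operators $\mathsf N_1$ and $\mathsf N_2$ lead to its two children. Let $\varphi=\mathit{node}\wedge\mathit{Init}(\vec b)\wedge\Box(\mathit{node}\to\theta)$, where $\theta$ is
\[
\Next^{\sa}\top\ \wedge\ \bigwedge_{k=1}^m\Next^{2k-1}\mathit{bit}\ \wedge\
\Bigl(\mathit{Acc}(\vec b)\vee\bigl(\mathsf N_1\mathit{node}\wedge\mathsf N_2\mathit{node}\wedge\mathit{Trans}(\vec b,\mathsf N_1\vec b,\mathsf N_2\vec b)\bigr)\Bigr).
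\]
The encoding of an accepting tree, with $\tau_i=i$, is a finite model of $\varphi$. Appending internal letters gives an infinite model.

Conversely, take any finite or infinite model. Every position $i$ satisfying $\mathit{node}$ is a matched call. If its label is not accepting, then $\mathsf N_1$ and $\mathsf N_2$ lead to two further such calls. Each of them is separated from $i$ by a well-matched factor, so each is nested inside the invocation at $i$. By induction on the distance from $i$ to its return, the label of $i$ is the root of a finite tree satisfying $\mathit{Acc}$ and $\mathit{Trans}$ as above. Taking $i=0$ shows that the input is accepted.

So satisfiability is \EXPTIME-hard. Finally, $\varphi$ is unsatisfiable iff all words accepted by the one-state \VPTA\ that accepts everything are models of $\neg\varphi$. Since \EXPTIME\ is closed under complement, visibly model checking is \EXPTIME-hard as well. \qed

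\end{document}
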